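\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\ft}{\widetilde{f}}
\newcommand{\xt}{\widetilde{x}}
\DeclareMathOperator{\clip}{clip}

\title{A Short Proof of Sound and Complete Neural Network Repair\\ via Clipped Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that a ReLU network violating a polyhedral specification can always be repaired soundly, locally and minimally, as asserted by Fu and Li. Their method fits an affine patch on each buggy linear region and must then control the patches across region boundaries. We instead move the output to a nearest correct output, and clip this correction to zero away from the buggy regions. The correction vanishes on every correct input, so no boundary analysis is needed and each guarantee takes a few lines. The conclusions are also stronger: correct outputs are unchanged, and the repair is minimal among all functions that meet the specification. Some change to the patch is unavoidable, since we show by example that the original formula is not sound. Our construction takes polynomial time for every fixed output constraint. A variant takes polynomial time when the constraint is part of the input, and is minimal in the sense of Fu and Li's minimality theorem.
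\end{abstract}

\section{Introduction}

A trained deep neural network (DNN) may turn out to violate a safety requirement on some of its inputs. \emph{Neural network repair} asks for a new network that meets the requirement and otherwise differs from the old one as little as possible. The earlier work closest to this paper is of three kinds.

\quad 1. \emph{Changing the weights.} New weights can be found with a verifier~\cite{goldberger}, by linear programming in a decoupled architecture~\cite{sotoudeh}, or by retraining towards the nearest safe outputs~\cite{yang}. A change of weights can affect inputs far from the bug.

\quad 2. \emph{Correcting the output.} Safe predictors~\cite{mell} blend constrained predictors using input-dependent weights. Self-correcting networks~\cite{leino} reorder the output when a check fails and otherwise leave it alone. HardNet~\cite{hardnet} appends a projection onto the constraint set. These methods do not aim at a repair that is at once local, minimal and a plain ReLU network.

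\quad 3. \emph{Adding a local patch.} The \texttt{REASSURE} method of Fu and Li~\cite{fuli} aims at exactly that. It computes an affine patch for each buggy linear region, fades it out with a support network, and joins the patches in a telescoping sum. Its soundness proof subdivides each neighboring region, examines four kinds of new boundary, and then treats several regions through an incremental repair corollary. We know of no other proof, and recent work still quotes the guarantee for neighboring regions in its original form~\cite{bakhori}.

The difficulty in that proof is that an affine patch also moves outputs that were already correct, and these must stay correct while the patch fades. In fact they need not. Section~\ref{sec:counter} shows that Theorems~1 and~3 of~\cite{fuli} are false for the formula given there, so a proof of the guarantees in full generality has to modify the patch.

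In this paper, we prove the guarantees under the original hypotheses by combining the second and third approaches. The key observation is that \emph{a correction which is zero on all correct inputs can be faded out without creating a bug}. We take the support network from~\cite{fuli} and the idea of projecting the output from the work in item~2. Table~\ref{tab} compares the guarantees. Our contributions are as follows.
\begin{itemize}
\item We prove soundness, completeness, limited side effect and minimality from one formula, for any number of regions. The whole proof is Lemma~\ref{lem} and Appendix~\ref{app:main}, and it uses no outside theorem.
\item We show that the same formula can be set up in polynomial time. This part is not needed for the other guarantees.
\item We give small counterexamples for the original patch.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|lll}
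 & Stated in~\cite{fuli} & Algorithm~\ref{alg} & Variant, Theorem~\ref{thm:time}(2)\\ \hline
Slope $\gamma$ for soundness & large & any & any\\
Correct regions & stay correct & unchanged & unchanged\\
Competitors in Theorem 4 & affine on the region & all & affine on each region\\
Polynomial time for $\Phi_{out}$ & any & fixed, box, classification & any
\end{tabular}
\caption{Guarantees compared. Our theorems are numbered as in the arXiv version of~\cite{fuli}.}
\label{tab}
\end{table}

\section{Background}

\subsection{ReLU Networks and Linear Regions}
Write $\sigma(z)=\max(z,0)$. Scalar operations act on vectors coordinatewise, and $|\cdot|$ is the maximum norm, which is the norm minimized in~\cite{fuli}. A ReLU DNN alternates affine maps with $\sigma$. Since $z=\sigma(z)-\sigma(-z)$ and $\max(z,w)=w+\sigma(z-w)$, any finite circuit of affine maps, maxima and minima is a ReLU DNN, of size polynomial in that of the circuit.

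Let $f:X\to\mathbb{R}^n$ be a ReLU DNN on a bounded domain $X\subseteq\mathbb{R}^m$. Its activation patterns divide $X$ into finitely many \emph{linear regions}. As in~\cite{fuli}, these are closed convex polytopes, and $f$ is affine on each.

\subsection{Correctness Specification}
A specification $\Phi=(\Phi_{in},\Phi_{out})$ consists of a union $\Phi_{in}$ of linear regions and a nonempty set $Q=\Phi_{out}\subseteq\mathbb{R}^n$ given by finitely many weak linear inequalities. We allow $Q$ to be unbounded or to have empty interior. We write $f\models\Phi$ if $f(\Phi_{in})\subseteq Q$, and call $x\in\Phi_{in}$ \emph{buggy} if $f(x)\notin Q$.

\subsection{Problem Definition}
\begin{definition}[Area repair]
Let $f\not\models\Phi$, and let $\A_1,\dots,\A_L\subseteq\Phi_{in}$ be linear regions whose union $U$ contains every buggy input. Find a ReLU DNN $\fh\models\Phi$.
\end{definition}

The soundness proof in~\cite{fuli} likewise assumes that all buggy regions are listed. To repair only the regions containing some known buggy inputs, take their union as $\Phi_{in}$.

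\begin{definition}[Point-wise repair]
Given distinct buggy inputs $\xt_1,\dots,\xt_L$ and targets $y_1,\dots,y_L$, find a ReLU DNN $\fh$ with $\fh(\xt_l)=y_l$ for all $l$.
\end{definition}

A solution to either problem is \emph{minimal} if no other solution has a smaller value of $\max_X|\fh-f|$.

\section{Our Approach}

\subsection{Running Example}
The running example of~\cite{fuli} is $f(x)=\sigma(x_1+2x_2-1)+\sigma(2x_1-x_2)$ with $\Phi_{in}=[0,1]^2$ and $Q=[0,2]$. The affine patch chosen there, $-(x_1+x_2)/2$, changes every output in the buggy region, including the correct ones. Our correction is $-\sigma(f(x)-2)$, which changes only the wrong outputs and gives $\fh=\min(f,2)$. In general we need an analogous correction for any $Q$, and a way to switch it off away from $U$.

\subsection{Support Networks}
Write $\A_l=\{x\mid a_{li}x\le b_{li}\text{ for all }i\}$. For a slope $\gamma>0$, put
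\begin{equation}\label{eq:g}
\delta_l(x)=\max_i\sigma(a_{li}x-b_{li}),\qquad \delta=\min_l\delta_l,\qquad g=\sigma(1-\gamma\delta).
\end{equation}
The function $\delta$ is continuous, nonnegative, and zero exactly on $U$. So $0\le g\le1$, with $g=1$ on $U$ and $g=0$ wherever $\delta\ge1/\gamma$.

\subsection{Correction Networks}
Let $d(y)=\min_{z\in Q}|z-y|$. It is known that the Euclidean projection onto a polytope is a ReLU DNN; see for example~\cite[Lemma G.14]{liyang}. For the maximum norm we build such a network by Fourier--Motzkin elimination, the tool used in~\cite{zhen} to describe optimal decision rules in robust optimization.

\begin{lemma}\label{lem}
From $Q$ one can construct a ReLU DNN $u:\mathbb{R}^n\to\mathbb{R}^n$ with $y+u(y)\in Q$ and $|u(y)|=d(y)$ for all $y$. The construction also expresses $d$ as a maximum of finitely many affine functions.
\end{lemma}

\begin{proof}
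Consider the polyhedron
\[
P_n=\{(y,u_0,\dots,u_n)\mid y+(u_1,\dots,u_n)\in Q,\ -u_0\le u_i\le u_0\text{ for }1\le i\le n\}.
\]
For $k=n,\dots,0$, let $P_{k-1}$ be the projection of $P_k$ that forgets $u_k$. It is again a polyhedron: keep the inequalities without $u_k$, and require each lower bound on $u_k$ to be at most each upper bound. Since $Q\ne\emptyset$, we have $P_{-1}=\mathbb{R}^n$.

Over a point of $P_{k-1}$, the values of $u_k$ allowed by $P_k$ form a nonempty interval. It is bounded below, by $0$ if $k=0$ and by $-u_0$ otherwise. Its least element is therefore the maximum of the lower bounds on $u_k$, which are affine in $y,u_0,\dots,u_{k-1}$. Starting from $y$, choose this least element for $k=0,\dots,n$ in turn. This is a circuit of affine maps and maxima. Its first step gives $u_0=d(y)$ and it ends in $P_n$, so $u=(u_1,\dots,u_n)$ is as required.
\end{proof}

\subsection{Area Repairs}
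For $t\ge0$ let $\clip(z,t)=\max(-t,\min(z,t))$. This vector has norm at most $t$, and equals $z$ if $|z|\le t$. Put
\begin{equation}\label{eq:e}
e(x)=u(f(x)),\qquad H=\max_{x\in U}d(f(x)).
\end{equation}
The repaired network is
\begin{equation}\label{eq:repair}
\boxed{\ \fh(x)=f(x)+\clip\bigl(e(x),\,Hg(x)\bigr).\ }
\end{equation}
It is a ReLU DNN because $H$ is a constant. By Lemma~\ref{lem},
\begin{align}
&e(x)=0 &&\text{if } f(x)\in Q,\tag{P1}\label{P1}\\
&f(x)+e(x)\in Q\ \text{ and }\ |e(x)|\le H &&\text{if } x\in U.\tag{P2}\label{P2}
\end{align}

\subsection{Point-wise Repairs}
For prescribed outputs at finitely many points, we add one bump per point:
\begin{equation}\label{eq:point}
\fh(x)=f(x)+\sum_l\sigma\bigl(1-\gamma|x-\xt_l|\bigr)\,\bigl(y_l-f(\xt_l)\bigr).
\end{equation}

\section{Theoretical Guarantees}
We state the guarantees here and prove them in the Appendix. Unless we say otherwise, $\fh$ is the network~\eqref{eq:repair} returned by Algorithm~\ref{alg}, and $\gamma>0$ is arbitrary.

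\subsection{Soundness and Completeness}
\begin{theorem}[Soundness]\label{thm:sound}
We have $\fh\models\Phi$.
\end{theorem}

\begin{theorem}[Completeness]\label{thm:complete}
Algorithm~\ref{alg} solves every instance of minimal area repair. Every instance of minimal point-wise repair is solved by~\eqref{eq:point} once $\gamma$ is large enough.
\end{theorem}

\subsection{Limited Side Effect}
\begin{theorem}[Limited Side Effect]\label{thm:side}\leavevmode
\begin{enumerate}
\item There is $\Gamma>0$ such that, for all $\gamma\ge\Gamma$, we have $\fh=f$ on every linear region disjoint from $U$.
\item If $f(x)\in Q$, then $\fh(x)=f(x)$. In particular, correct neighbors of $U$ stay correct.
\end{enumerate}
\end{theorem}

\begin{corollary}[Incremental Repair]\label{cor}
A later repair with the same $Q$ changes nothing on a region that has already been repaired.
\end{corollary}

\subsection{Minimum Repair}
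\begin{theorem}[Minimum Repair]\label{thm:min}
Every function $\ft\models\Phi$ satisfies $\sup_X|\ft-f|\ge\max_X|\fh-f|$.
\end{theorem}

\subsection{Efficiency}
Here the data are rational, size means bit length, and the inequalities defining $X$ count towards the size of $f$.

\begin{theorem}[Polynomial-Time Efficiency]\label{thm:time}
A valid $\Gamma$ can be computed in polynomial time. With $\gamma=\Gamma$ the following hold.
\begin{enumerate}
\item For each fixed $Q$, Algorithm~\ref{alg} takes time polynomial in $L$ and the size of $f$. With a closed form for $u$, it also takes polynomial time when $Q$ is part of the input and is a box or a classification constraint $\{y\mid y_k\ge y_i\text{ for all }i\}$.
\item When an arbitrary $Q$ is part of the input, another choice of $e$ and $H$ in~\eqref{eq:repair} can always be computed in polynomial time. For this choice Theorems~\ref{thm:sound} and~\ref{thm:side} hold, and Theorem~\ref{thm:min} holds for all $\ft\models\Phi$ that are affine on each $\A_l$.
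\end{enumerate}
\end{theorem}

For $L=1$, the restriction on $\ft$ in part~2 is the one in~\cite[Theorem 4]{fuli}.

\begin{algorithm}[ht]
\caption{Repair by a clipped correction}\label{alg}
\textbf{Input}: $f$, $Q$, the regions $\A_1,\dots,\A_L$, and $\gamma>0$.\\
\textbf{Output}: A ReLU DNN $\fh$.
\begin{algorithmic}[1]
\STATE Build $g$ by~\eqref{eq:g}, and build $u$ and $d=\max_j d_j$, with each $d_j$ affine, by Lemma~\ref{lem}.
\STATE Compute $H=\max_{l,j}\max_{x\in\A_l}d_j(f(x))$ with one linear program (LP) for each pair $(l,j)$.
\STATE \textbf{return} $\fh=f+\clip(u\circ f,Hg)$.
\end{algorithmic}
\end{algorithm}

\section{Counterexamples for the Original Patch}\label{sec:counter}
This section shows why the patch had to change; no proof depends on it. In~\cite{fuli}, $p_l$ is an affine map that minimizes $\max_{\A_l}|p_l|$ subject to $f+p_l\in Q$ on $\A_l$. Put $p_0=0$, and fix constants $K_l\ge\max_X|p_l-p_{l-1}|$. The network returned there can be written as
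\begin{equation}\label{eq:old}
f+\sum_l S\Bigl(p_l-p_{l-1},\ K_l\bigl(1-\max_{j\ge l}g_j\bigr)\Bigr),
\end{equation}
where $S(z,t)=\sigma(z-t)-\sigma(-z-t)$ and $g_j(x)=\sigma\bigl(1-\gamma\sum_i\sigma(a_{ji}x-b_{ji})\bigr)$.

\begin{example}[A correct neighbor becomes buggy]\upshape
Let $X=\Phi_{in}=\{x\mid -3\le x_1\le3,\ -3\le x_2\le x_1/2\}$ and $f(x)=(x_1,\min(x_2,1))$. Let $Q$ be the triangle with vertices $(0,0)$, $(2,1)$, $(3,1)$. The region $x_2\ge1$ is mapped onto the top edge of $Q$, so it is correct. The region $\A_1$ where $x_2\le1$ is buggy.

The patch $p(x)=-x$ is feasible, with $|p|\le3$ on $\A_1$. For any feasible patch with this bound, $x+p(x)$ has a nonpositive coordinate on the edges $x_1=-3$ and $x_2=-3$. The only such point of $Q$ is $0$. So the affine map $x+p(x)$ vanishes identically, and $p_1(x)=-x$ is the unique optimum.

Take any $K_1\ge3$ and $\gamma\ge1$, and put $s=1/(K_1\gamma)\le1/3$. At the correct input $(3,1+s)$ we have $g_1=1-\gamma s$, and~\eqref{eq:old} equals
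\[
(3,1)+S\bigl((-3,-1-s),1\bigr)=(1,1-s).
\]
This violates the inequality $y_1\ge2y_2$ of $Q$, so Theorems~1 and~3 of~\cite{fuli} fail. The gap is in cases (c) and (d) of the proof of the latter, where only one coordinate of the patch has to vanish.
\end{example}

\begin{example}[Joining patches fails for scalar outputs]\upshape
Let $X=\Phi_{in}=[-1,2]$, $Q=\{0\}$ and $f(x)=1+\sigma(x)+\sigma(x-1)$. List the regions as $[-1,0]$, $[1,2]$, $[0,1]$. The patches are forced to be $-1$, $-2x$ and $-1-x$. At $x=-s$ with $s>0$ small, \eqref{eq:old} equals
\[
1-1+(1+2s-K_2\gamma s)+(-1-s+K_3\gamma s)=s\bigl(1+(K_3-K_2)\gamma\bigr).
\]
So for all but at most one $\gamma$, the specification fails inside a patched region.
\end{example}

\begin{example}[Affine patches need not be minimal]\label{ex:affine}\upshape
Let $f$ be the identity on the quadrilateral with vertices $(-1,1)$, $(1,-1)$, $(2,0)$, $(2,2)$, and let $Q=\{(t,t)\mid0\le t\le1\}$. Each vertex is at distance $1$ from $Q$, so our repair has $H=1$. The nearest points are unique and have $t=0,0,1,1$ respectively. The only affine function taking the first three values is $(x_1+x_2)/2$, which misses the fourth. Hence every feasible affine patch has maximum norm greater than $1$.
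\end{example}

\section{Discussion}

\subsection{Parameter Overhead}
The network $u$ depends only on $Q$ and is shared by all regions. Each further region adds only its own inequalities to $g$. For boxes and classification, $u$ has $O(n)$ gates. For general $Q$, elimination may produce a very large network as $n$ grows, which is the reason for Theorem~\ref{thm:time}(2).

\subsection{Minimality and Running Time}
When an arbitrary $Q$ is part of the input, we obtain unrestricted minimality and polynomial time from two different choices of $e$. We do not prove that one choice achieves both. The method of~\cite{fuli} does not achieve both either: by Example~\ref{ex:affine}, the word ``minimal'' in its completeness theorem has to be read in the restricted sense of its Theorem~4.

\section{Conclusion}
Clipping a nearest-point correction gives a sound, complete, local and minimal repair of a ReLU network. Because the correction is zero on correct inputs, the proof never has to examine how linear regions meet.

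\appendix
\section{Appendix}

\subsection{Proofs of Theorems~\ref{thm:sound}--\ref{thm:min}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:side} and Corollary~\ref{cor}]
The linear regions disjoint from $U$ form a compact set on which $\delta>0$. So $\delta\ge1/\Gamma$ there for some $\Gamma>0$, and $\gamma\ge\Gamma$ gives $g=0$ and $\fh=f$ on this set. Part~2 holds by~\eqref{P1}, since $\clip(0,t)=0$. The corollary is part~2 applied to the later repair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
On $U$ we have $g=1$, so~\eqref{P2} gives $\fh=f+e\in Q$. On $\Phi_{in}\setminus U$ we have $f\in Q$, so~\eqref{P1} gives $\fh=f\in Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Clipping gives $|\fh-f|\le Hg\le H$ on $X$. At a point $x\in U$ attaining the maximum in~\eqref{eq:e}, we have $\ft(x)\in Q$, so $|\ft(x)-f(x)|\ge d(f(x))=H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
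Lemma~\ref{lem} applies to every $Q$, and each LP in Algorithm~\ref{alg} is over a nonempty polytope. So the algorithm always returns a ReLU DNN, which is a minimal repair by Theorems~\ref{thm:sound} and~\ref{thm:min}.

In~\eqref{eq:point}, take $\gamma$ so large that the cubes $|x-\xt_l|\le1/\gamma$ are disjoint. Then $\fh(\xt_l)=y_l$ and $\max_X|\fh-f|=\max_l|y_l-f(\xt_l)|$, which no solution can improve.
\end{proof}

\noindent\textbf{Remark}: For large $\gamma$, each cube also misses the closed set $f^{-1}(Q)$ and every linear region not containing its center. So~\eqref{eq:point} is local and preserves correct outputs too.

\subsection{Proof of Theorem~\ref{thm:time}}

We use two standard facts~\cite{schrijver}. First, a rational LP with a finite optimum can be solved in polynomial time, with an optimal solution and value of polynomial size. Second, an inequality $cw\le c_0$ holds on a nonempty polyhedron $\{w\mid Gw\le h\}$ if and only if $\pi G=c$ and $\pi h\le c_0$ for some $\pi\ge0$.

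Every linear region $\mathcal B$ has a description of polynomial size, obtained by fixing an activation pattern. If $\mathcal B\cap U=\emptyset$, then $\min_{\mathcal B}\delta_l$ is the positive value of an LP of polynomial size. It is thus at least $2^{-N}$, where $N$ is a fixed polynomial in the input size. We take $\Gamma=2^N$.

\begin{proof}[Proof of part 1]
For fixed $Q$, Lemma~\ref{lem} takes constant time, and we solve $O(L)$ LPs of polynomial size. For a box $\prod_i[\ell_i,r_i]$, use
\[
u(y)=\sigma(\ell-y)-\sigma(y-r),\qquad d(y)=\max_i\max(0,\ell_i-y_i,y_i-r_i).
\]
For class $k$, use
\[
u_k(y)=d(y)=\max_i\,(y_i-y_k)/2,\qquad u_i(y)=-\sigma\bigl(y_i-y_k-d(y)\bigr)\quad(i\ne k).
\]
This correction is feasible. It is optimal because closing a gap between two coordinates moves one of them by at least half the gap. In both cases we solve $O(nL)$ LPs.
\end{proof}

\begin{proof}[Proof of part 2]
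The proofs of Theorems~\ref{thm:sound} and~\ref{thm:side} use no property of $e$ and $H$ beyond \eqref{P1} and~\eqref{P2}, and $|\fh-f|\le H$ always holds. So it suffices to obtain these two properties with an $H$ that is at most $\max_U|\ft-f|$ for every competitor $\ft$.

\medskip\noindent\emph{Step 1: an optimal patch that is affine on each region.} We extend the robust LP of~\cite{fuli} to several regions. Minimize $H$ over affine maps $p_1,\dots,p_L$ and numbers $H,\Lambda\ge0$, subject to the following for all $k,l$:
\begin{align*}
&f+p_k\in Q\ \text{ and }\ |p_k|\le H &&\text{on }\A_k,\\
&p_k(x)\le p_l(x)+\Lambda s &&\text{on }D_{kl}=\{(x,s)\mid x\in\A_k,\ s\ge\delta_l(x)\}.
\end{align*}
By the second fact above, this is an LP of polynomial size.

A competitor $\ft$ gives a feasible solution with $p_l=\ft-f$ on $\A_l$ and $H=\max_U|\ft-f|$. Indeed, the only unbounded direction of the polyhedron $D_{kl}$ increases $s$, so it suffices to check its finitely many vertices. At a vertex with $s=0$ we have $x\in\A_k\cap\A_l$, so $p_k(x)=p_l(x)$. A large $\Lambda$ handles the others. A constant map into $Q$ is a competitor, so the LP has an optimum, and its value $H$ is as small as required. Also $H>0$, since $f\not\models\Phi$.

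For an optimal solution put $p=\min_l(p_l+\Lambda\delta_l)$, in the manner of McShane's extension formula~\cite{mcshane}. Then $p=p_k$ on $\A_k$, so $p$ satisfies~\eqref{P2}. It remains to switch $p$ off at the correct inputs.

\medskip\noindent\emph{Step 2: normalization.} For each inequality of $Q$, use an LP to find a point of $Q$ where it is strict, if there is one. Translate the output space so that the average of these points is $0$; if there are none, use any point of $Q$. The inequalities that are never strict, read as equations, define a subspace. Let $\Pi$ be the orthogonal projection onto it. Rescaling the other inequalities and composing them with $\Pi$ gives
\[
Q=\{y\mid \Pi y=y,\ c_jy\le1\text{ for all }j\},\qquad c_j\Pi=c_j.
\]
Let $v(y)$ be the maximum of $|y-\Pi y|$ and all the numbers $c_jy-1$. It is nonnegative and vanishes exactly on $Q$. Compute $M\ge\max(1,H)$ that bounds $|f|$ on $U$ and the operator norms of $\Pi$ and the $c_j$. Put $\eta=H/(2M)$ and $\varepsilon=\eta/(3M)$. All these numbers have polynomial size.

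\medskip\noindent\emph{Step 3: approximate multiplication.} We need a ReLU DNN $\mu$ of polynomial size with $\mu(0,z)=0$ for all $z$, and
\begin{equation}\label{eq:mu}
|\mu(t,z)-tz|\le\varepsilon\min(t,1-t)\qquad\text{for }0\le t\le1,\ |z|\le M.
\end{equation}
We use Yarotsky's construction~\cite[proof of Proposition 2]{yarotsky}. With $T(z)=2\min(z,1-z)$, the function $q_j(z)=z-\sum_{i=1}^j4^{-i}T^{\circ i}(z)$ is the piecewise linear interpolant of $z^2$ on $[0,1]$ at the multiples of $2^{-j}$. Take the least integers $a,b$ with $2^a\ge M+1$ and $\theta:=2^{-b}\le\varepsilon$, and put
\[
q(z)=4^aq_{a+b}(|z|/2^a),\qquad \mu(t,z)=\tfrac12\bigl(q(z+t)-q(z)-q(t)\bigr).
\]
On $[-2^a,2^a]$, the error $q(z)-z^2$ equals $(z-w)(w+\theta-z)$ between consecutive multiples $w,w+\theta$ of $\theta$. It is therefore $\theta$-periodic, $\theta$-Lipschitz and zero at the integers. So $t\mapsto\mu(t,z)-tz$ is $\theta$-Lipschitz and vanishes at $t=0$ and $t=1$. This proves~\eqref{eq:mu}.

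\medskip\noindent\emph{Step 4: the correction.} Define ReLU DNNs of $x$ by
\[
\lambda=\min\bigl(1,v(f)/\varepsilon\bigr),\qquad \tau=\min(\lambda,1-\lambda),\qquad e=\Pi\bigl(f+\mu(\lambda,p)-\eta\,\mu(\tau,f)\bigr)-f.
\]
If $f(x)\in Q$, then $\lambda=\tau=0$ and $e=0$, which is~\eqref{P1}.

To prove~\eqref{P2}, let $x\in U$. If $\lambda=1$, then $e=p$ and we are done. Otherwise $v(f)=\varepsilon\lambda$. Put $\alpha=1-\lambda-\eta\tau$, so that $\alpha\ge0$ and $\alpha\lambda\le\tau$. By~\eqref{eq:mu},
\[
f+e=\Pi(z+\xi),\qquad\text{where } z=f+\lambda p-\eta\tau f=\alpha f+\lambda(f+p)\ \text{ and }\ |\xi|\le2\varepsilon\tau.
\]
Using $f+p\in Q$ and $|p|\le H$, we obtain
\begin{align*}
c_j(f+e)&\le\alpha(1+\varepsilon\lambda)+\lambda+2M\varepsilon\tau\le1-\eta\tau+3M\varepsilon\tau=1,\\
|e|&\le|z-f|+\alpha|\Pi f-f|+|\Pi\xi|\le\lambda H+M\eta\tau+3M\varepsilon\tau\le(\lambda+\tau)H\le H.
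\end{align*}
Since $f+e$ lies in the image of $\Pi$, this proves~\eqref{P2}.
\end{proof}

\end{document}
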